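# A short proof of the storage capacity of a decoupled linear associative memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear associative memory uses one $d\times d$ matrix to rank the target of each of $p$ inputs above $p-1$ competing outputs. Giorlandino, Goldt and Maillard introduced a decoupled version, in which each input has its own Gaussian competitors, and predicted a capacity threshold at $p\log p/d^2=1/2$. This has since been confirmed by building on a proof for shared outputs, which combines a repaired Hebbian rule with a dual certificate. Here we give a short proof in which both directions rest on one elementary lemma about least squares. Below the threshold, two least-squares fits store every association. Above it, the normal equations and a union bound over the bases of a linear program exclude every matrix, and no certificate is constructed. We also prove the predicted expansion of the replica-symmetric free entropy, and show that the normalised log-volume of the solution space converges to $\frac12\log(1-2\alpha)$ at load $\alpha<1/2$.

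## 1 Introduction

Language models keep many facts in their weights (Petroni et al., 2019), and it is natural to ask how many a given number of parameters can hold. The linear associative memory of Cabannes et al. (2023) is a minimal setting for this question. A matrix $W\in\mathbb R^{d\times d}$ gives the score $u^\top We$ to an input $e$ and an output $u$, and each input must give its own target the highest score.

For $p$ random associations, Nichani et al. (2024) showed that the Hebbian rule succeeds when $d^2\gtrsim p\,\mathrm{polylog}(p)$. Giorlandino et al. (2026a) introduced the *decoupled* problem, where the outputs are drawn afresh for each input. Their Claim 1, derived by the replica method, gives an expansion of the free entropy and places the capacity at $p\log p/d^2=1/2$.

Barnfield et al. (2026) proved this threshold for shared outputs. To store the associations, they apply the Hebbian rule on most coordinates, control its cross-talk by moment generating functions, and repair the deficient inputs on a reserved block. For impossibility, they construct a dual certificate. Building on their approach, Giorlandino et al. (2026b) proved the threshold for the decoupled problem, also under rank constraints. Lee et al. (2026) study recall above the threshold, with a converse that uses a net of matrices. We describe these impossibility arguments only in outline and have not compared them with ours line by line.

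In this work we simplify both directions for the decoupled problem.

- **Impossibility.** If there is a solution, then there is one determined by at most $d^2$ of the $p(p-1)$ constraints, and it is independent of all the other competitors. The normal equations of least squares show that its target scores are too low to beat them. This needs neither a dual certificate nor a net of matrices. The counting is the sample compression argument of Littlestone & Warmuth (1986).
- **Storage.** We keep the reserved block, which is the idea of Barnfield et al., but replace the Hebbian rule by the least-squares memory of Kohonen & Ruohonen (1973). The noise in each score is then exactly Gaussian after conditioning, so the cross-talk estimates disappear. The repair is a second use of the same lemma, with no margin-dependent weights.

The complete proof of the threshold is Appendix A. Appendices B and C treat the free entropy and are not needed for the threshold. The limit of the free entropy appears as a replica prediction in Giorlandino et al. (2026a,b), and we know of no earlier proof.

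## 2 Storing associations in the decoupled problem

**Decoupled problem.** Let $e_\mu$ and $u^{(\mu)}_\rho$, for $\mu,\rho\in[p]$, be independent $\mathcal N(0,\mathbb I_d)$ vectors. The *target* of the input $e_\mu$ is $u_\mu:=u_\mu^{(\mu)}$, and its *competitors* are the $u_\rho^{(\mu)}$ with $\rho\ne\mu$. A matrix $W\in\mathbb R^{d\times d}$ is a *solution* if

$$
(\mathrm{DP}):\qquad (u_\mu-u_\rho^{(\mu)})^\top We_\mu>0\qquad\text{for all }\mu\in[p],\ \rho\ne\mu. \tag{1}
$$

The *margin* of $\mu$ is the minimum of the left side over $\rho\neq\mu$.

**High-dimensional limit.** Throughout, $d,p\to\infty$ with $p\log p/d^2\to\alpha\in(0,\infty)$. We put $\ell=\sqrt{2\log p}$, so that

$$
\frac{\sqrt p}{d}=\frac{\sqrt{2\alpha}+o(1)}{\ell}. \tag{2}
$$

We write "w.h.p." for "with probability tending to one", and $a\ll b$ for $a/b\to0$. Error terms are uniform in $\mu$, $\rho$ and $W$. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$.

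## 3 Storage capacity of the decoupled problem

### 3.1 The solution space and its volume

Let $\mathcal V$ be the standard Gaussian measure of the set of solutions. For $q\in[0,1)$, put $b=\sqrt{q/(1-q)}$ and

$$
f_p=\mathbb E_\xi\prod_{\rho=2}^p\Phi\big(\xi+b(\eta_\rho+\lambda)\big),
$$

where $\xi,\lambda,\eta_\rho$ are independent standard Gaussians. The replica calculation predicts that $d^{-2}\log\mathcal V$ tends to the stationary value in $q$ of

$$
\varphi(\alpha,q)=\frac12\log(1-q)+\frac{q}{2(1-q)}+\alpha\lim_{p\to\infty}\frac{\mathbb E\log f_p}{\log p}. \tag{3}
$$

This is equation (6) of Giorlandino et al. (2026a), with the last term normalised as in their appendices.

### 3.2 Capacity and free entropy

**Theorem 1 (Storage capacity).** *If $\alpha<1/2$, then w.h.p. (DP) has a solution. If $\alpha>1/2$, then w.h.p. it has none.*

The probability of solvability is nonincreasing in $p$, since lowering $p$ only deletes constraints. The two conclusions therefore also hold when $\limsup p\log p/d^2<1/2$ and when $\liminf p\log p/d^2>1/2$, respectively.

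**Theorem 2 (Free entropy).**

*(i) For every $q\in[0,1)$, the limit in (3) exists and*

$$
\varphi(\alpha,q)=\frac12\log(1-q)+\frac1{2(1-q)}-\frac{\alpha}{1-q}-\frac12. \tag{4}
$$

*(ii) If $\alpha<1/2$, then $d^{-2}\log\mathcal V\to\frac12\log(1-2\alpha)$ in probability.*

The three terms of (4) that diverge as $q\to1$ are the expansion in Claim 1. For $\alpha<1/2$, the unique stationary point of (4) is its minimum at $q=1-2\alpha$, and the value there is the limit in (ii). We use convergence in probability because $\mathcal V=0$ with positive probability: a target may lie in the convex hull of its competitors.

### 3.3 Insights into the proof

The largest of $p$ standard Gaussians is about $\ell$. The first lemma shows that least squares maps each input to a vector of length about $d/\sqrt p$. By (2), these two numbers agree at $\alpha=1/2$. We state the lemma in a general dimension so that it applies to blocks of coordinates.

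**Lemma 1 (Least squares).** *Consider the decoupled data in dimension $k$, and a fixed set $S\subseteq[p]$ of size $m$, where $\log p\ll k\ll m$. Put*

$$
\Sigma=\sum_{\nu\in S}e_\nu e_\nu^\top,\qquad L=\Big(\sum_{\nu\in S}u_\nu e_\nu^\top\Big)\Sigma^{-1},\qquad v_\mu=Le_\mu .
$$

*Then w.h.p. $\|v_\mu\|=(1+o(1))\,k/\sqrt m$ for all $\mu\in[p]$. Moreover,*

$$
u_\rho^{(\mu)\top}Le_\mu=\|v_\mu\|^2\,\mathbf 1\{\rho=\mu\in S\}+\|v_\mu\|\,z_{\mu\rho},
$$

*where $\mathbb P(|z_{\mu\rho}|>s)\le2e^{-s^2/2}$ for $s\geq0$. In particular, w.h.p. all $|z_{\mu\rho}|\le2\ell$.*

For $\alpha<1/2$, the matrix $L$ thus stores all but a small fraction of the associations. A second fit on a few unused coordinates stores the rest.

The lemma also limits what any other matrix can do. Take $k=d$ and $S=[p]$. The normal equations $\sum_\mu u_\mu e_\mu^\top=L\Sigma=\sum_\mu v_\mu e_\mu^\top$ show that w.h.p., for all $W$ at once,

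$$
\sum_\mu u_\mu^\top We_\mu=\sum_\mu v_\mu^\top We_\mu\le(1+o(1))\frac d{\sqrt p}\,N(W),\qquad N(W):=\sum_\mu\|We_\mu\|. \tag{5}
$$

To turn this bound on an average into a count, fix $\beta\in(0,1)$ and define the set of *weak* inputs

$$
B(W)=\{\mu:\ u_\mu^\top We_\mu<\beta\ell\,\|We_\mu\|\}.
$$

This definition does not involve the competitors.

**Lemma 2 (Weak inputs).** *W.h.p., every solution $W$ satisfies*

$$
\sum_\mu u_\mu^\top We_\mu\ge\beta\ell\Big(1-5\sqrt{|B(W)|/p}\Big)N(W). \tag{6}
$$

For $\alpha>1/2$ and $\beta$ near one, (5) and (6) force a positive fraction of the inputs to be weak. A fresh competitor beats the target of a weak input with probability at least $p^{-\beta^2-o(1)}$. The chance of surviving order $p^2$ of them is at most $\exp(-p^{2-\beta^2-o(1)})$, while only $\exp(O(p\log^2p))$ matrices need to be tested.

## 4 Concluding remarks

The capacity of the decoupled memory comes from comparing the length of a least-squares prediction with the maximum of $p$ Gaussians. The same comparison gives the volume of the solution space.

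Our impossibility proof uses the independence of the competitors and the linearity of the constraints. It does not cover shared outputs or give the rank-constrained thresholds, for which we refer to Barnfield et al. (2026) and Giorlandino et al. (2026b). It would be interesting to find an equally short count in those settings.

## A Capacity of the Decoupled Problem: Proof of Theorem 1

We recall two standard Gaussian estimates. The first is

$$
(2\pi)^{-1/2}e^{-(s+1)^2/2}\le\bar\Phi(s)\le e^{-s^2/2}\qquad(s\ge0). \tag{7}
$$

The second concerns an $m\times k$ standard Gaussian matrix with $m\ge k$. With probability at least $1-2e^{-s^2/2}$, all its singular values lie within $\sqrt k+s$ of $\sqrt m$ (Davidson & Szarek, 2001, Theorem II.13). Taking $s=2\ell$ and $\log p\ll k\ll m$, we get w.h.p.:

- **(G1)** A sum $\sum_{i\le m}g_ig_i^\top$, with independent $g_i\sim\mathcal N(0,\mathbb I_k)$, has all eigenvalues $(1+o(1))m$.
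- **(G2)** Any given $O(p^2)$ vectors with law $\mathcal N(0,\mathbb I_k)$ all have norm $(1+o(1))\sqrt k$. This is the one-column case with a union bound, and needs no independence.

### A.1 Least squares (proof of Lemma 1)

Condition on the inputs. We have $v_\mu=\sum_{\nu\in S}(e_\nu^\top\Sigma^{-1}e_\mu)\,u_\nu$, and the squared coefficients sum to $h_\mu:=e_\mu^\top\Sigma^{-1}e_\mu$. Hence $v_\mu\sim\mathcal N(0,h_\mu\mathbb I_k)$. By (G1) and (G2), w.h.p. $h_\mu=(1+o(1))k/m$ and $\|v_\mu\|^2=(1+o(1))kh_\mu$ for all $\mu$. This gives the norms.

If $\mu\in S$, then $\mathrm{Cov}(u_\mu,v_\mu)=h_\mu\mathbb I_k$. The residual $u_\mu-v_\mu$ is therefore $\mathcal N(0,(1-h_\mu)\mathbb I_k)$ and independent of $v_\mu$. In every case other than $\rho=\mu\in S$, the vector $u_\rho^{(\mu)}$ is itself independent of $v_\mu$. Projecting on $v_\mu/\|v_\mu\|$ shows that $z_{\mu\rho}$ is conditionally a centred Gaussian of variance at most one. Now apply (7), and a union bound for the last assertion. ∎

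### A.2 Storage for $\alpha<1/2$

Fix $\varepsilon>0$ with $\gamma:=1-(1+2\varepsilon)\sqrt{2\alpha}>0$. Put $k=\lfloor d/\log p\rfloor$ and $m=\lfloor p/\log^3p\rfloor$.

**First fit.** Apply Lemma 1 to the first $d-k$ coordinates of all vectors, with all $p$ associations, and let $W_1=(p/d^2)L$. By (2), w.h.p. its scores are

$$
(1+o(1))\,\mathbf 1\{\rho=\mu\}+(\sqrt{2\alpha}+o(1))\,z_{\mu\rho}/\ell . \tag{8}
$$

Call $\mu$ *bad* if $|z_{\mu\mu}|>\varepsilon\ell$, or if $|z_{\mu\rho}|>(1+\varepsilon)\ell$ for some $\rho\ne\mu$. This has probability at most $2p^{-\varepsilon^2}+2p^{1-(1+\varepsilon)^2}\le4p^{-\varepsilon^2}$. By Markov's inequality, w.h.p. at most $m$ inputs are bad. The others have margin at least $\gamma-o(1)$. Since w.h.p. all $|z_{\mu\rho}|\le2\ell$, every input has margin at least $-3$.

**Second fit.** Using only the first $d-k$ coordinates, choose a set $S$ of size $m$ that contains all bad inputs whenever possible. It is independent of the last $k$ coordinates, so Lemma 1 applies to those coordinates and $S$. Let $W_2=(m/k^2)L$ for this second fit. Because $\ell\sqrt m/k\to0$, w.h.p. its scores are $\mathbf 1\{\rho=\mu\in S\}+o(1)$.

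The scores of the two blocks add under the block-diagonal matrix $W_1\oplus4W_2$. Its margins are at least $1-o(1)$ on $S$ and at least $\gamma-o(1)$ elsewhere, so it is a solution. ∎

### A.3 Weak inputs (proof of Lemma 2)

We need a classical comparison of $\ell_1$ and $\ell_2$ norms (cf. Figiel et al., 1977). W.h.p.,

$$
\sum_\mu(x^\top e_\mu)^2\le4p\|x\|^2\quad\text{and}\quad\sum_\mu|x^\top e_\mu|\ge\frac p2\|x\|\qquad\text{for all }x\in\mathbb R^d. \tag{9}
$$

The first bound follows from (G1), and makes the second sum $2p$-Lipschitz in $x$. For a fixed unit vector, that sum has i.i.d. terms of mean $\sqrt{2/\pi}>3/4$. By Chernoff's bound it exceeds $3p/4$ with probability at least $1-e^{-cp}$, for an absolute $c>0$. A union bound over a $\frac18$-net of the unit sphere, of size at most $17^d=e^{o(p)}$, gives the second bound.

Apply (9) to the rows of $W$. With entrywise absolute values, the triangle inequality gives $N(W)\ge\big\|\sum_\mu|We_\mu|\big\|\ge\frac p2\|W\|_F$. By Cauchy–Schwarz, for $B=B(W)$,

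$$
\sum_{\mu\in B}\|We_\mu\|\le2\sqrt{p|B|}\,\|W\|_F\le4\sqrt{|B|/p}\;N(W).
$$

By (G2), w.h.p. every average $p^{-1}\sum_\rho u_\rho^{(\mu)}$ has norm $(1+o(1))\sqrt{d/p}\le1$. A solution scores the target above this average, so $u_\mu^\top We_\mu\ge-\|We_\mu\|$ for all $\mu$. Thus

$$
\sum_\mu u_\mu^\top We_\mu\ge\beta\ell\,N(W)-(\beta\ell+1)\sum_{\mu\in B}\|We_\mu\|,
$$

which gives (6) once $\beta\ell\ge4$. ∎

### A.4 Impossibility for $\alpha>1/2$

Fix $\beta$ with $1/\sqrt{2\alpha}<\beta<1$. A solution has $N(W)>0$. Hence (2), (5) and (6) give a constant $\delta>0$ such that w.h.p. every solution has $|B(W)|\ge\delta p$.

For a set $J$ of at most $d^2$ pairs $(\mu,\rho)$ with $\rho\ne\mu$, let $W_J$ be the matrix of least Frobenius norm satisfying

$$
(u_\mu-u_\rho^{(\mu)})^\top We_\mu=1\qquad\text{for all }(\mu,\rho)\in J.
$$

Set $W_J=0$ if these equations are inconsistent. There are at most $p^{2d^2}$ such sets.

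**If (DP) has a solution, then some $W_J$ is a solution.** By scaling, the polyhedron of matrices with all margins at least one is nonempty. Let $W^*$ be its point of least norm, and consider the affine space on which the constraints tight at $W^*$ hold with equality. Near $W^*$ this space lies in the polyhedron. So $W^*$ minimises the norm on it locally, and hence globally. At most $d^2$ of the equations define the same space, so $W^*=W_J$ for some $J$.

**Each $W_J$ is unlikely to be a solution with many weak inputs.** Fix $J$, and condition on the inputs, the targets and the competitors indexed by $J$. This determines $W_J$ and $B(W_J)$. The other competitors remain independent standard Gaussians. If $|B(W_J)|\ge\delta p$, at least $\delta p(p-1)-d^2$ of them belong to weak inputs. Each of these scores below its target with probability at most $\Phi(\beta\ell)$.

By (7), $\Phi(\beta\ell)\le\exp(-p^{-\beta^2-o(1)})$. A union bound over $J$ gives

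$$
\begin{aligned}
\mathbb P\big((\mathrm{DP})\text{ has a solution}\big)&\le o(1)+p^{2d^2}\,\Phi(\beta\ell)^{\delta p(p-1)-d^2}\\
&\le o(1)+\exp\big(O(p\log^2p)-p^{2-\beta^2-o(1)}\big).
\end{aligned}
$$

This tends to zero because $\beta<1$, which completes the proof of Theorem 1. ∎

## B Volume of the Solution Space: Proof of Theorem 2(ii)

Let $\alpha<1/2$, and let $G$ be a $d\times d$ standard Gaussian matrix independent of the data. If an event holds w.h.p. jointly in $G$ and the data, then by Markov's inequality its conditional probability given the data is w.h.p. $1-o(1)$.

### B.1 Upper bound

We use Urysohn's inequality (see Pisier, 1989, Chapter 1). For a nonempty bounded Borel set $K\subset\mathbb R^n$, the unit ball $D$, and $g\sim\mathcal N(0,\mathbb I_n)$, it states that

$$
\Big(\frac{\operatorname{vol}K}{\operatorname{vol}D}\Big)^{1/n}\le\frac{\mathbb E\sup_{x\in K}\langle g,x\rangle}{\mathbb E\|g\|}.
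$$

Fix $\beta\in(0,1)$, and put $\kappa=\beta\sqrt{2\alpha}$ and $\sigma=\sqrt{1-\kappa^2}$. As in A.4, a fixed $W$ is a solution with $|B(W)|>p/\log p$ with probability at most $\Phi(\beta\ell)^{p(p-1)/\log p}\le\exp(-p^{2-\beta^2-o(1)})$. By Fubini's theorem and Markov's inequality, w.h.p. such solutions have Gaussian measure at most $\sigma^{d^2}$.

The remaining solutions, together with $0$, form a cone. Let $K$ be its intersection with the Frobenius unit ball $D$. The cone has Gaussian measure $\operatorname{vol}K/\operatorname{vol}D$.

Take $\Sigma$ and $v_\mu$ as in (5), and set $g_\mu=\sqrt p\,G\Sigma^{-1}e_\mu$, so that $\sum_\mu g_\mu e_\mu^\top=\sqrt p\,G$. Given the inputs, $v_\mu$ and $g_\mu$ are independent centred isotropic Gaussians. W.h.p. both have coordinate variance $(1+o(1))d/p$. By (G2), w.h.p. all the vectors $\kappa v_\mu+\sigma g_\mu$ have norm $(1+o(1))d/\sqrt p$. Then for every $W$,

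$$
\kappa\sum_\mu u_\mu^\top We_\mu+\sigma\sqrt p\,\langle G,W\rangle=\sum_\mu(\kappa v_\mu+\sigma g_\mu)^\top We_\mu\le(1+o(1))\frac d{\sqrt p}N(W).
$$

For $W\in K$, Lemma 2 and (2) bound the first term below by $(\kappa^2-o(1))(d/\sqrt p)N(W)$. Also $N(W)\le(1+o(1))p$, by (G1) and Cauchy–Schwarz. Subtracting gives, w.h.p.,

$$
\sup_{W\in K}\langle G,W\rangle\le(\sigma+o(1))\,d .
$$

The supremum never exceeds $\|G\|_F$. By Cauchy–Schwarz, an event of conditional probability $o(1)$ therefore contributes $o(d)$ to its expectation over $G$. Since $\mathbb E\|G\|_F\sim d$, Urysohn's inequality yields w.h.p. $\mathcal V\le\sigma^{d^2}+(\sigma+o(1))^{d^2}$. Letting $\beta\uparrow1$ proves the upper bound.

### B.2 Lower bound

We add noise to the construction of A.2, keeping $k$, $m$ and $W_1$. Fix $q\in(2\alpha,1)$ and put

$$
r=\sqrt{2\alpha/q}<1,\qquad\theta=\sqrt{(1-q)/q},\qquad a=\sqrt p/d^2 .
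$$

Let $G_1$ be the upper left block of $G$ of size $d-k$, and let $Y=W_1+a\theta G_1$.

**A noisy solution.** Work first in the first $d-k$ coordinates. Given the inputs, $Ye_\mu$ is a centred isotropic Gaussian, w.h.p. of coordinate variance $(1+o(1))a^2d/q$. By (G2) and (2), w.h.p. $\|Ye_\mu\|=(r+o(1))/\ell$. Each competitor's score is this norm times a standard Gaussian $z'_{\mu\rho}$. By (8), the target's score is w.h.p. at least

$$
1-o(1)-(r+o(1))\big(|z_{\mu\mu}|+|z'_{\mu\mu}|\big)/\ell,
$$

where $z'_{\mu\mu}=u_\mu^\top G_1e_\mu/\|G_1e_\mu\|$ is also standard Gaussian.

Choose $\varepsilon>0$ with $\gamma':=1-(1+3\varepsilon)r>0$. Call $\mu$ bad if $|z_{\mu\mu}|$ or $|z'_{\mu\mu}|$ exceeds $\varepsilon\ell$, or if some $|z'_{\mu\rho}|$ exceeds $(1+\varepsilon)\ell$. As in A.2, w.h.p. at most $m$ inputs are bad, the others have margin at least $\gamma'-o(1)$, and all have margin at least $-5$. Build $W_2$ from this bad set as before. W.h.p. all margins of $Y\oplus6W_2$ are at least $\gamma'-o(1)$.

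Now add $a\theta(G-(G_1\oplus0))$. Given the data, this changes each score by a centred Gaussian, whose variance is w.h.p. $O(a^2kd)$ by (G2). So w.h.p. all changes are $O(a\ell\sqrt{kd})=o(1)$. After rescaling by $\sqrt q/a$, we find that w.h.p.

$$
T(G):=\sqrt{1-q}\;G+\frac{\sqrt q}{a}\,(W_1\oplus6W_2)
$$

is a solution.

**Change of variables.** In Lemma 1, (G1) gives $\|L\|_F^2\sim m^{-1}\sum_{\mu\in S}\|v_\mu\|^2\sim k^2/m$. Hence w.h.p. $\|W_1\|_F\sim ad$ and $\|W_2\|_F=o(ad)$. Since $G$ is independent of $W_1$, w.h.p. both $\|G\|_F^2$ and $\|T(G)\|_F^2$ equal $(1+o(1))d^2$.

For fixed data, $W_1$ is constant, while $W_2$ depends only on $G_1$ and occupies a different block. By Fubini's theorem, $T$ is a bijection that multiplies Lebesgue measure by $(1-q)^{d^2/2}$. W.h.p. over the data, the set of $G$ for which $T(G)$ is a solution and both norm estimates hold has Gaussian measure at least $1/2$. On this set, the Gaussian densities at $G$ and $T(G)$ differ by a factor $e^{o(d^2)}$. Therefore

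$$
\mathcal V\ge\tfrac12(1-q)^{d^2/2}e^{-o(d^2)} .
$$

Letting $q\downarrow2\alpha$ proves the lower bound. ∎

## C The Energetic Term: Proof of Theorem 2(i)

It suffices to show that $\mathbb E\log f_p/\log p\to-1/(1-q)$. Take further independent standard Gaussians $x_2,\dots,x_p$, and let $M=\max_\rho(x_\rho-b\eta_\rho)$. Then

$$
f_p=\mathbb P(M\le\xi+b\lambda\mid\lambda,\eta)=\mathbb E_x\,\bar\Phi(M-b\lambda).
$$

Since $1+b^2=1/(1-q)$, the variable $\sqrt{1-q}\,M$ is the maximum of $p-1$ independent standard Gaussians.

**Lower bound.** We have $(1-q)\,\mathbb EM_+^2\le\int_0^\infty\min(1,pe^{-s/2})\,ds=2\log p+2$. By Jensen's inequality and (7),

$$
\mathbb E\log f_p\ge-\tfrac12\,\mathbb E\big(M_++b|\lambda|+1\big)^2-1\ge-(1+o(1))\frac{\log p}{1-q}.
$$

**Upper bound.** Fix $\beta\in(0,1)$ and $\lambda$. Splitting according to whether $M\ge\beta\ell/\sqrt{1-q}$ gives

$$
\mathbb E_\eta f_p\le\bar\Phi\Big(\frac{\beta\ell}{\sqrt{1-q}}-b\lambda\Big)+\Phi(\beta\ell)^{p-1}=p^{-\beta^2/(1-q)+o(1)} .
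$$

By Jensen's inequality, $\limsup\mathbb E_\eta\log f_p/\log p\le-\beta^2/(1-q)$. Because $\log f_p\le0$, Fatou's lemma preserves this bound after averaging over $\lambda$. Letting $\beta\uparrow1$ completes the proof. ∎
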